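# SHARP CONVEXITY CONDITIONS FOR REGULARITY ALONG OPTIMAL TRAJECTORIES OF A FULLY ACTUATED MAYER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mayer problem for the system $y'=A(y)u+b(y)$ in $\mathbb R^n$, $n\ge2$, where $A$ is smooth and invertible and $u$ ranges over a strictly convex body $U$ with $C^1$ boundary. We ask how convex $U$ must be for the value function to be differentiable at the interior points of optimal trajectories, for all drifts and all $C^1$ final costs without critical points. Let $\omega$ be a concave modulus of continuity for the inverse Gauss map of $U$. If any two constant combinations of the columns of $A$ are in involution, as always happens in the plane, the property holds for all bodies with modulus $\omega$ if and only if $\int_0 dr/\sqrt{r\omega(r)}=\infty$. For every other $A$, the exact condition is $\int_0 dr/\omega(r)=\infty$. We also prove that a body with $C^{2,\alpha}$ boundary has the property for all such systems if and only if its Gauss curvature is everywhere positive.

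## 1. Introduction

Let $U\subset\mathbb R^n$, $n\ge2$, be a convex body, that is, a compact convex set with nonempty interior. This paper deals with the Mayer problem

$$(\mathbf M)\qquad\text{minimize } g(y(T))$$

among the solutions of

$$y'(s)=f(y(s),u(s)):=A(y(s))u(s)+b(y(s)),\qquad u(s)\in U,\tag{1.1}$$

with $y(t)=x$, where the $n\times n$ matrix $A$ is everywhere invertible. The minimum is the value function $V(t,x)$. The Hamiltonian is expressed through the support function $\sigma$ of $U$:

$$H(x,p)=\sigma(-A(x)^Tp)-p\cdot b(x),\qquad \sigma(q)=\max_{u\in U}q\cdot u .$$

The function $V$ usually has singularities, however smooth the data. We call the system *regular* if, for every $T$, every $g\in C^1(\mathbb R^n)$ without critical points and every optimal trajectory $y:[t,T]\to\mathbb R^n$, the function $V$ is differentiable at $(s,y(s))$ for all $s\in\,]t,T[$.

When the velocity sets are convex with smooth boundary, Cannarsa and Tessitore [6] showed that the superdifferential of $V$ at such points has dimension at most one. Sinestrari [15] obtained differentiability, for general dynamics, by assuming in addition that $H$ is of class $C^{1,1}$ for $p\ne0$. His theorem shows that (1.1) is regular if $U$ is smooth and uniformly convex ([15], Ex. 3.6). Cannarsa, Frankowska and Scarinci [3, 4] allow less regular Hamiltonians, but their differentiability results concern trajectories issuing from a point where $V$ is already subdifferentiable. Uniform convexity is also the hypothesis used in [13] to obtain a Lipschitz geodesic field for nonsmooth Finsler structures.

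Of the two assumptions on $U$ in [15], smoothness is qualitative and convexity is quantitative. One may wonder whether strict convexity would suffice and, if not, how much convexity is needed. To our knowledge this question has not been considered, and our aim is to answer it for the systems (1.1).

We say that $U$ is *$\omega$-convex* if it is strictly convex and its inverse Gauss map $D\sigma$ has modulus of continuity $C\omega$ on the unit sphere, with $\omega$ concave. Uniform convexity is the case $\omega(r)=r$. The answer involves the two conditions

$$(\mathbf O)\quad\int_0^1\frac{dr}{\omega(r)}=\infty,\qquad\qquad(\mathbf{KO})\quad\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}}=\infty .$$

For $\omega(r)=r\log^\gamma(1/r)$ they mean $\gamma\le1$ and $\gamma\le2$ respectively. Although the system has as many controls as state variables, the answer also depends on Lie brackets. We call $A$ *pairwise involutive* if, for all constant vectors $v,a$, the bracket of the fields $A(\cdot)v$ and $A(\cdot)a$ lies everywhere in their span.

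Fix a smooth $A$, and consider the assertion that (1.1) is regular for every drift and every $\omega$-convex body with $C^1$ boundary. Under the standing assumptions of Section 2, we prove the following (Th. 5.5).

- If (O) holds, the assertion is true.
- If (KO) holds and (O) fails, it is true exactly when $A$ is pairwise involutive.
- If (KO) fails, it is false.

Thus the critical exponent is $\gamma=2$ in the plane, while it is $\gamma=1$ for the Heisenberg frame in $\mathbb R^3$. In all the counterexamples $b$ and $g$ are of class $C^\infty$.

This result concerns classes of bodies. For an individual body we give a necessary condition (Th. 4.2). It shows that, if $\partial U$ is of class $C^{2,\alpha}$, uniform convexity is necessary for all the systems (1.1) to be regular. We do not obtain an exact test for an arbitrary body of lower smoothness.

The two thresholds arise as follows. Regularity fails when optimal trajectories branch. A difference $r$ between the directions of two dual arcs causes a difference of order at most $\omega(r)$ between the controls. In the pairwise involutive case this acts back on the directions only through the state, which leads to $r''\le C\omega(r)$. Otherwise the brackets provide a direct coupling, and one only has $r'\le C\omega(r)$. Both inequalities are classical: (O) is Osgood's condition, and (KO) is the condition of Keller–Osserman type in the strong maximum principle of Vázquez [16]. The fact that second order equations tolerate moduli beyond Osgood's has been used in kinetic theory, see [11].

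Most of the work lies in the counterexamples. Nonuniqueness for the Hamiltonian system is not enough, since both branches must be optimal from a time before they separate, and extremals of nonsmooth Hamiltonians need not be even locally optimal (compare [7]). Our branching is caused by the shape of $U$. It differs from the nonuniqueness of geodesics due to rough coefficients [9] and from sub-Riemannian branching [10, 12, 14], which relies on abnormal arcs. As in [10], however, it is helpful to think of a bracket as a magnetic field.

Section 3 contains the positive results, Section 4 the necessary condition, and Section 5 the proof of sharpness.

## 2. Preliminaries

The following hypotheses are in force throughout the paper.

(H1) $A$ and $b$ are Lipschitz continuous on $\mathbb R^n$ and of class $C^{1,1}_{loc}$, and $A(x)$ is invertible for all $x$.

(H2) $g$ is locally semiconcave.

Semiconcavity is understood with an arbitrary modulus, as in [5, 15], so that (H2) holds for every $g\in C^1$. Since the system is autonomous, we allow any initial time $t\le T$.

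We denote by $D^+$ the Fréchet superdifferential, and by $\nabla^+V$ the superdifferential of $V$ with respect to $x$. The set $D^*V(t,x)$ of reachable gradients consists of the limits of $DV$ along sequences of differentiability points tending to $(t,x)$. The maps $D^*V$ and $D^+g$ have closed graphs.

A *dual arc* for a trajectory-control pair $(y,u)$ is a solution of

$$p'=-f_x(y,u)^Tp\tag{2.1}$$

such that $-p\cdot f(y,u)=H(y,p)$ a.e. It vanishes either identically or nowhere. In the latter case $(y,u,p)$ is called an *extremal*.

Optimal controls exist, because $U$ is compact and convex. We need the following results of [2], in the form given in [15], Section 2 and Lemma 3.3. None of them requires differentiability of $H$.

**Theorem 2.1.**

(i) *$V$ is locally semiconcave. Hence $D^+V$ is the convex hull of $D^*V$, the set $\nabla^+V$ is the projection of $D^+V$ on the space variables, and $V$ is differentiable exactly where $D^*V$ is a singleton. Moreover, $p_t=H(x,p_x)$ for all $(p_t,p_x)\in D^*V(t,x)$, $t<T$.*

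(ii) *If $y:[t,T]\to\mathbb R^n$ is optimal and $t<s<T$, then $p_t=H(y(s),p_x)$ for all $(p_t,p_x)\in D^+V(s,y(s))$, and all these vectors $p_x$ belong to one normal cone to $-f(y(s),U)$.*

(iii) *If $(y,u)$ is optimal and $p$ solves (2.1) with $p(T)\in D^+g(y(T))$, then $p$ is a dual arc and $p(s)\in\nabla^+V(s,y(s))$ for all $s\in[t,T]$.*

We also use a standard consequence of this theorem.

**Lemma 2.2.** *If $t<T$ and $(p_t,p_x)\in D^*V(t,x)$, there exist an optimal pair $(y,u)$ for $(t,x)$ and a dual arc $p$ with $p(t)=p_x$ and $p(T)\in D^+g(y(T))$.*

*Proof.* Take differentiability points $(t_k,x_k)\to(t,x)$ with $DV(t_k,x_k)\to(p_t,p_x)$. Let $(y_k,u_k)$ be optimal for these points and let $p_k$ be as in Theorem 2.1 (iii). Then $p_k(t_k)\to p_x$. Along a subsequence, $u_k$ converges weakly and $y_k,p_k$ converge uniformly. Equations (1.1) and (2.1) are affine in the control, so they pass to the limit. The limit is optimal by the continuity of $V$, and $p(T)\in D^+g(y(T))$ because $D^+g$ has closed graph. □

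By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty[$ which vanishes exactly at $0$. Then $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$, and $r\le C\omega(r)$ on bounded intervals. In particular, (O) implies (KO). Recall that, if $U$ is strictly convex, then $\sigma$ is of class $C^1$ away from the origin and $D\sigma(q)$ is the unique maximizer of $q\cdot u$ over $U$.

**Definition 2.3.** A convex body is *$\omega$-convex* if it is strictly convex and there is $C>0$ such that $|D\sigma(\nu)-D\sigma(\tilde\nu)|\le C\omega(|\nu-\tilde\nu|)$ for all unit vectors $\nu,\tilde\nu$.

For $a\in\mathbb R^n$ let $X_a(x)=A(x)a$. With the convention $[X,Y]=DY\,X-DX\,Y$, we set

$$c_x(v,a)=A(x)^{-1}[X_v,X_a](x).$$

**Definition 2.4.** $A$ is *pairwise involutive* if $c_x(v,a)\in\operatorname{span}\{v,a\}$ for all $x,v,a\in\mathbb R^n$.

This always holds when $n=2$. In any dimension, it holds when $A$ is a scalar function times a constant matrix.

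## 3. Regularity along optimal trajectories

As is customary in geometric control [1], we write the dual arc in the frame given by $A$. For an extremal $(y,u,p)$ let $q=-A(y)^Tp$, so that $u(s)$ maximizes $q(s)\cdot v$ over $v\in U$. Since $(p\cdot X_a(y))'=p\cdot[X_u+b,X_a](y)$, equation (2.1) is equivalent to

$$q'=B(y,q)u+L(y)q,\tag{3.1}$$

where the matrices $B$ and $L$ are defined by

$$a\cdot B(x,q)v=q\cdot c_x(v,a),\qquad a\cdot L(x)q=q\cdot A(x)^{-1}[b,X_a](x).$$

Both are locally Lipschitz, and $B$ is antisymmetric and linear in $q$. If $U$ is strictly convex, the direction $\nu=q/|q|$ satisfies

$$y'=A(y)D\sigma(\nu)+b(y),\qquad \nu'=\Pi_\nu\big(B(y,\nu)D\sigma(\nu)+L(y)\nu\big),\tag{3.2}$$

where $\Pi_\nu$ is the orthogonal projection onto $\nu^\perp$. Our first lemma shows that, in the pairwise involutive case, the irregular factor $D\sigma$ drops out of the second equation.

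**Lemma 3.1.** *Let $U$ be strictly convex and $A$ pairwise involutive. There is a locally Lipschitz map $\vartheta:\mathbb R^n\to\mathbb R^n$ such that, for all $x$ and all unit vectors $\nu$,*

$$\Pi_\nu B(x,\nu)D\sigma(\nu)=-\sigma(\nu)\,\Pi_\nu\vartheta(x).$$

*Proof.* Define $\vartheta$ by $(n-1)\,\vartheta(x)\cdot v=\operatorname{tr}c_x(v,\cdot)$. For $v\ne0$, the map $c_x(v,\cdot)$ annihilates $v$. It induces on $\mathbb R^n/\mathbb Rv$ a linear map for which every nonzero vector is an eigenvector, and which is therefore multiplication by $\vartheta\cdot v$. Hence

$$c_x(v,a)-(\vartheta\cdot v)a+(\vartheta\cdot a)v\in\mathbb Rv .$$

By antisymmetry the same vector lies in $\mathbb Ra$. It thus vanishes for independent $v,a$, and so for all $v,a$. This gives $B(x,\nu)v=(\vartheta\cdot v)\nu-(\nu\cdot v)\vartheta$. It remains to take $v=D\sigma(\nu)$ and to use $\nu\cdot D\sigma(\nu)=\sigma(\nu)$. □

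We now introduce our convexity assumption.

(H3) $U$ is $\omega$-convex, and either (O) holds, or (KO) holds and $A$ is pairwise involutive.

**Lemma 3.2.** *Under assumption (H3), two solutions of (3.2) on $[s_0,T]$ which agree at $s_0$ coincide.*

*Proof.* Let $\xi=|y-\tilde y|$ and $\eta=|\nu-\tilde\nu|$. In every case $\xi+\eta\le C\int_{s_0}^s\omega(\xi+\eta)$. If (O) holds, we conclude by Osgood's lemma (see [8], Chap. III).

If $A$ is pairwise involutive, Lemma 3.1 gives

$$\xi(s)\le C\int_{s_0}^s\big(\xi+\omega(\eta)\big),\qquad\eta(s)\le C\int_{s_0}^s(\xi+\eta).$$

By Gronwall's inequality, $\xi\le C\int_{s_0}^s\omega(\eta)$ and $\eta\le C\int_{s_0}^s\xi$. Hence $\eta\le R$, where $R''=C\omega(\eta)$ and $R(s_0)=R'(s_0)=0$. We have $R'\ge0$ and $R''\le C\omega(R)$, so that

$$(R')^2\le2C\int_0^R\omega\le2CR\,\omega(R).$$

If $R(s)>0$ for some $s$, integration from the last zero of $R$ gives $\int_0^{R(s)}dr/\sqrt{r\omega(r)}<\infty$, contrary to (KO). Thus $\eta=\xi=0$. □

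The next theorem has the same hypotheses on $g$ and on the initial point as Theorem 3.5 of [15]. With Lemma 3.2 available, its proof follows the same scheme.

**Theorem 3.3.** *Assume (H3) and let $\partial U$ be of class $C^1$. Let $y:[t,T]\to\mathbb R^n$ be optimal for $(t,x)$. If $0\notin D^*V(t,x)$ and $g$ is differentiable at $y(T)$, then $V$ is differentiable at $(s,y(s))$ for every $s\in\,]t,T[$.*

*Proof.* We first claim that $0\notin D^+g(\tilde y(T))$ for every optimal trajectory $\tilde y$ for $(t,x)$. Otherwise Theorem 2.1 gives $0\in D^+V(s,\tilde y(s))$ for $t<s<T$. Since $\partial U$ is of class $C^1$, part (ii) of that theorem shows that this set lies in a half-line issuing from $0$. So $0$ is an extreme point of it, and belongs to $D^*V(s,\tilde y(s))$. Letting $s\downarrow t$ we reach a contradiction.

Let $u$ be the control of $y$ and $p$ the dual arc with $p(T)=Dg(y(T))$. Fix $\bar s\in\,]t,T[$ and $(p_t,p_x)\in D^*V(\bar s,y(\bar s))$. Follow $(y,u)$ up to time $\bar s$, and then the pair provided by Lemma 2.2. The resulting pair $(\tilde y,\tilde u)$ is optimal for $(t,x)$. By Theorem 2.1 (iii), it has a dual arc $\tilde p$ on $[t,T]$ with $\tilde p(\bar s)=p_x$ and $\tilde p(T)\in D^+g(\tilde y(T))$. By the claim, neither $p$ nor $\tilde p$ vanishes.

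For a.e. $s\in[t,\bar s]$, the vectors $\nu(s)$ and $\tilde\nu(s)$ are unit outer normals to $U$ at $u(s)$, and hence they are equal. By continuity and Lemma 3.2, $(y,\nu)=(\tilde y,\tilde\nu)$ on $[t,T]$. Therefore $\tilde u=u$ and $\tilde p(T)=Dg(y(T))$, which gives $p_x=p(\bar s)$. By Theorem 2.1 (i), $D^*V(\bar s,y(\bar s))$ is a singleton and $V$ is differentiable there. □

**Corollary 3.4.** *If (H3) holds and $\partial U$ is of class $C^1$, the system is regular. Moreover, if $g\in C^1$ has no critical points and $t<T$, the optimal trajectories for $(t,x)$ are in one-to-one correspondence with the elements of $D^*V(t,x)$.*

*Proof.* For such a $g$, Lemma 2.2 gives $0\notin D^*V(t,x)$, so Theorem 3.3 applies. With an optimal trajectory $y$ we associate the vector $(H(x,p(t)),p(t))$, where $p$ is the dual arc with $p(T)=Dg(y(T))$. This vector is the limit of $DV(s,y(s))$ as $s\downarrow t$, so it lies in $D^*V(t,x)$. The map is injective by Lemma 3.2 and surjective by Lemma 2.2. □

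## 4. A necessary condition

From now on we write $\xi=(\hat\xi,\xi_n)$ for $\xi\in\mathbb R^n$, and identify $\mathbb R^{n-1}$ with $\{\xi_n=0\}$. All our counterexamples use the following way of choosing the final cost.

**Lemma 4.1.** *Let $y^1,y^2:[t,T]\to\mathbb R^n$ be trajectories starting at $x$, whose controls agree on $[t,s_0]$ for some $s_0>t$, and such that $y^1(T)\ne y^2(T)$. Suppose that, for $i=1,2$, there is a $C^\infty$ function $g_i(\xi)=\xi_n-G_i(\hat\xi)$ which vanishes at $y^i(T)$ and is nonnegative at all points reachable from $(t,x)$ at time $T$. Then there is $g\in C^\infty(\mathbb R^n)$ without critical points for which $y^1,y^2$ are optimal and $V$ is not differentiable at $(s,y^1(s))$ for any $s\in[t,s_0]$.*

*Proof.* We have $\hat y^1(T)\ne\hat y^2(T)$, since otherwise each of the numbers $y^1_n(T),y^2_n(T)$ would be at least as large as the other. Take a smooth $\psi:\mathbb R^{n-1}\to[0,1]$ equal to $1$ near $\hat y^1(T)$ and to $0$ near $\hat y^2(T)$. For $\lambda>0$ set

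$$g=\psi g_1+\lambda(1-\psi)g_2 .$$

Then $\partial g/\partial\xi_n>0$, and both trajectories are optimal, with cost zero.

Let $p^i$ solve (2.1) along $y^i$ with $p^i(T)=Dg_i(y^i(T))\neq0$, and choose $\lambda$ so that $p^1(s_0)\ne\lambda p^2(s_0)$. On $[t,s_0]$ the arcs $p^1$ and $\lambda p^2$ solve the same linear equation, so they differ at every time. By Theorem 2.1 (iii), both belong to $\nabla^+V(s,y^1(s))$. □

The next result shows that one sufficiently flat boundary point destroys regularity. No smoothness of $U$ is assumed.

**Theorem 4.2.** *Let $\nu$ be a unit outer normal to $U$ at $u_0$, let $e$ be a unit vector orthogonal to $\nu$, and set $h(r)=\sigma(\nu+re)-(\nu+re)\cdot u_0$. Suppose that $h(r)>0$ for $r>0$ and that*

$$\int_0^1\frac{dr}{\sqrt{h(r)}}<\infty .$$

*Then there is a Lipschitz drift $b\in C^\infty$ such that the system $y'=u+b(y)$ is not regular.*

*Proof.* We may assume that $e=e_1$, that $\nu=-e_n$ and, after adding a constant to the drift, that $u_0=0$. We take $(t,x)=(-1,0)$ and $T=1$. Let $b(x)=\frac12x_1^2e_n$, cut off outside a ball so large that no trajectory from $(-1,0)$ leaves it. Since $u_n\ge0$ on $U$, every such trajectory ends in $\{\xi_n\ge0\}$. So $y^1\equiv0$ and $g_1(\xi)=\xi_n$ are as in Lemma 4.1.

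Set $r(s)=0$ for $s\le0$, and define $r(s)$ for $s>0$ by

$$\int_0^{r(s)}\frac{d\rho}{\sqrt{2h(\rho)}}=s .$$

This is possible because $h$ grows at most linearly. The function $r'=\sqrt{2h(r)}$ is continuous, nondecreasing, and locally Lipschitz for $s>0$. Hence it is absolutely continuous, with $r''=h'(r)$ for a.e. $s>0$.

Let $u(s)=0$ for $s\le0$. For $s>0$, let $u(s)$ be a measurable choice of a maximizer of $r(s)v_1-v_n$ over $v\in U$. Then $u_1(s)$ is a subgradient of $h$ at $r(s)$, so the corresponding trajectory $y$ satisfies $y_1=r'$. In particular $y(1)\ne0$.

For any other pair $(\tilde y,\tilde u)$ with $\tilde y(-1)=0$, the difference $z=\tilde y-y$ satisfies

$$(z_n-rz_1)'=(ru_1-u_n)-(r\tilde u_1-\tilde u_n)+\tfrac12z_1^2\ge0 .$$

Thus Lemma 4.1 applies with $y^2=y$ and $g_2(\xi)=\xi_n-y_n(1)-r(1)(\xi_1-y_1(1))$. □

**Corollary 4.3.** *Let $\partial U$ be of class $C^{2,\alpha}$, with $0<\alpha\le1$. All systems (1.1) with control set $U$ are regular if and only if the Gauss curvature of $\partial U$ is everywhere positive.*

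*Proof.* If the curvature is positive, $D\sigma$ is Lipschitz on the sphere and Corollary 3.4 applies. Suppose instead that a principal curvature vanishes at $u_0$, in the direction $e$. For small $\rho>0$, the body contains a point $u_0+\rho e-O(\rho^{2+\alpha})\nu$. Hence $h(r)\ge cr^{(2+\alpha)/(1+\alpha)}$ for small $r$. The exponent is less than $2$, so Theorem 4.2 applies. □

**Example 4.4.** Let $U$ be the unit ball of the $\ell^m$ norm. Then all systems (1.1) are regular if and only if $1<m\le2$. In this range $\partial U$ is of class $C^1$, and $\sigma$ is of class $C^2$ away from the origin. If $2<m<\infty$, the choice $u_0=-e_n$, $e=e_1$ gives $h(r)\ge cr^{m/(m-1)}$ for small $r$. If $m=1$ or $m=\infty$, the boundary contains a segment, which gives $h(r)\ge cr$. The case $m=4$ shows that strict convexity is not sufficient even when $\partial U$ is analytic.

## 5. Sharpness of the integral conditions

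In this section $A$ is of class $C^\infty$, and we are in one of the following situations.

(I) $A$ is not pairwise involutive and (O) fails.

(II) (KO) fails.

We construct a body whose boundary contains a sequence of short, almost flat pieces. Two extremals visit these pieces in increasing order of size. At each piece their controls wait for a while on opposite sides, and the separation so produced is large enough to straddle the next piece. In case (I) the direction of separation turns by a right angle at every stage.

**The parameters.** Affine changes of the state and linear changes of the control do not affect our statements. In case (I) we choose a point $x$ and vectors $v,a$ such that $v$, $a$ and $c_x(v,a)$ are independent. We take $x$ as the origin, and choose a basis of the control space with $e_1=v$, $e_2=a$, $e_n=-c_x(v,a)$. In both cases we then arrange that $A(0)=I$, and we put $B_0=B(0,-e_n)$.

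In case (I) we have $e_2\cdot B_0e_1=1$. We choose vectors $d_k\in\{\pm e_1,\pm e_2\}$ such that $d_{k-1}$ is the image of $d_k$ under the rotation $e_1\mapsto e_2\mapsto-e_1$. Then

$$d_k\cdot B_0d_k=0,\qquad d_{k-1}\cdot B_0d_k=1 .\tag{5.1}$$

In case (II) we take $d_k=e_1$ for all $k$. In both cases we write $d_k=\varsigma_ke_{i(k)}$, with $\varsigma_k=\pm1$.

Let $C_0=4\operatorname{Lip}(A)+1$, $Q=2(1+\|B_0\|)$ and $\Gamma=600C_0+Q$. Set $a_k=\Gamma^{-k}$, $\varepsilon_k=\Gamma^{-2k}$ and, for $k\ge1$,

$$w_k=\min\{\omega(\varepsilon_k),k^4\varepsilon_k\},\qquad
\tau_k=\begin{cases}\varepsilon_{k-1}/w_k&\text{in case (I)},\\ \sqrt{2\varepsilon_{k-1}/w_k}&\text{in case (II)}.\end{cases}$$

Since

$$\frac{\varepsilon_k}{\omega(\varepsilon_k)}\le2\int_{\varepsilon_{k+1}}^{\varepsilon_k}\frac{dr}{\omega(r)},\qquad\sqrt{\frac{\varepsilon_k}{\omega(\varepsilon_k)}}\le2\int_{\varepsilon_{k+1}}^{\varepsilon_k}\frac{dr}{\sqrt{r\omega(r)}},$$

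we have in both cases

$$\sum_k\tau_k<\infty,\qquad\tau_k\ge k^{-4},\qquad\sum_{j\ge k}w_j\le Ck^4\varepsilon_k\le Ca_k .\tag{5.2}$$

**The control set.** Fix a nondecreasing $S\in C^\infty(\mathbb R)$, equal to $0$ on $]-\infty,-1]$ and to $1$ on $[1,\infty[$. The function $S_k(r)=w_kS(10(r-a_k)/\varepsilon_k)$ varies only on the interval $\Sigma_k=[a_k-\varepsilon_k/10,\,a_k+\varepsilon_k/10]$. For $1\le i\le n-1$ and $v\in\mathbb R^{n-1}$, define

$$\varphi_i(r)=r+\sum_{k:\ i(k)=i}S_k(r),\qquad\Psi(v)=\sum_{i=1}^{n-1}\int_0^{v_i}\varphi_i^{-1}(r)\,dr .$$

The function $\Psi$ is nonnegative, strictly convex, coercive and of class $C^{1,1}$. Let $\chi\in C^\infty(\mathbb R)$ satisfy $\chi(r)=-r$ for $r\le1$, $\chi''>0$ for $r>1$, and $\chi(r)\to\infty$ as $r\to\infty$. We set

$$U=\{u\in\mathbb R^n:\ \Phi(u):=\Psi(\hat u)+\chi(u_n)\le0\}.$$

**Lemma 5.1.** *$U$ is an $\omega$-convex body with boundary of class $C^{1,1}$.*

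*Proof.* The function $\Phi$ is convex, coercive, of class $C^{1,1}_{loc}$ and somewhere negative. So only the $\omega$-convexity needs to be checked.

Consider an interval of length $\rho$. If it meets two or more of the $\Sigma_k$ and $j$ is the least of their indices, then $\rho\ge a_j/2$. By (5.2), the total increment of the $S_k$ over the interval is then at most $C\rho$. If it meets only $\Sigma_k$, the increment is at most $Cw_k\min\{1,\rho/\varepsilon_k\}\le C\omega(\rho)$, by concavity. Therefore, on bounded sets,

$$|\varphi_i(r)-\varphi_i(\tilde r)|\le C\omega(|r-\tilde r|).\tag{5.3}$$

Let $u,\tilde u\in\partial U$ have unit outer normals $\nu,\tilde\nu$. The numbers $\nu\cdot(u-\tilde u)$ and $\tilde\nu\cdot(\tilde u-u)$ are nonnegative, and $D\Phi$ is bounded on $\partial U$. Hence

$$\sum_{i=1}^n\big(\partial_i\Phi(u)-\partial_i\Phi(\tilde u)\big)(u_i-\tilde u_i)\le C|\nu-\tilde\nu|\,|u-\tilde u|,\tag{5.4}$$

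and each term of the sum is nonnegative. If $\nu=\tilde\nu$, then $u,\tilde u$ have the same first $n-1$ coordinates, and both $\chi$ and $\chi'$ take equal values at $u_n$ and $\tilde u_n$. As $\chi'$ has a single zero $r_*$, it follows that $u=\tilde u$. Thus $U$ is strictly convex and $D\sigma$ is continuous, so it suffices to consider $u,\tilde u$ close to each other.

If $u_n$ is near $r_*$, where $\chi''>0$, we choose any index $i$ with $|u_i-\tilde u_i|\ge c|u-\tilde u|$. If $u_n$ is away from $r_*$, the equation $\Phi=0$ gives $u_n$ locally as a Lipschitz function of $\hat u$, so we can choose such an index with $i<n$. By (5.4), the number $\Delta=|\partial_i\Phi(u)-\partial_i\Phi(\tilde u)|$ is at most $C|\nu-\tilde\nu|$. Moreover $|u_i-\tilde u_i|\le C\omega(\Delta)$, by (5.3) if $i<n$ and by the positivity of $\chi''$ if $i=n$. This proves the lemma. □

Since $\chi(r)\ge-r$, the body $U$ lies in the epigraph of $\Psi$. For small $\pi\in\mathbb R^{n-1}$, the maximizer of $(\pi,-1)\cdot u$ over $U$ is therefore

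$$u(\pi)=\big(v(\pi),\Psi(v(\pi))\big),\qquad v(\pi)=\big(\varphi_1(\pi_1),\dots,\varphi_{n-1}(\pi_{n-1})\big).$$

**The drift and the first extremal.** Let $s_k=\sum_{j\ge k}(\tau_j+4j^{-6})$ and $I_k=[s_{k+1},s_k]$. Let $W_k$ be the concentric subinterval of $I_k$ of length $\tau_k$. Note that $k$ decreases as time increases.

We define a continuous arc $\bar\pi$ in $\mathbb R^{n-1}$, equal to $0$ for $s\le0$. On $I_k$ only the component $i(k)$ varies. It starts from $2a_{k+2}$ in case (I) and from $2a_{k+1}$ in case (II), and moves successively to the values

$$a_k-\varepsilon_k,\qquad a_k-\varsigma_k\varepsilon_k/2,\qquad a_k+\varepsilon_k,\qquad2a_k .$$

Each of the four moves takes time $k^{-6}$ and follows a rescaled copy of $S$. During $W_k$ the component rests at the second of these values.

On $I_k$ we have $\bar\pi_{i(j)}\le2a_k$ for $j<k$, and $\bar\pi_{i(j)}\ge2\max\{a_j,a_{k+2}\}$ for $j>k$. Consequently,

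$$s\in I_k,\quad|\pi-\bar\pi(s)|\le a_{k+2}/4,\quad j\ne k\quad\Longrightarrow\quad\operatorname{dist}(\pi_{i(j)},\Sigma_j)\ge a_j/4 .\tag{5.5}$$

On $I_k$, the function $S_k(\bar\pi_{i(k)})$ varies only during the second and third moves, whose amplitude is $O(\varepsilon_k)$. Hence the derivatives of order $m$ of $\bar\pi$ and of $\bar v=v(\bar\pi)$ are bounded on $I_k$ by $C_ma_kk^{6m}$, which tends to $0$ as $k\to\infty$. So $\bar\pi$ and $\bar v$ are of class $C^\infty$, also across $s=0$. The same is true of $\bar u=u(\bar\pi)$, because $\bar u_n'=\bar\pi\cdot\bar v'$.

For $s$ near $0$ let

$$\bar y(s)=se_n,\qquad \bar p(s)=-\bar\kappa(s)A(se_n)^{-T}(\bar\pi(s),-1),$$

where $\bar\kappa>0$ is determined by $\bar p_n\equiv1$. We choose $b\in C_c^\infty$ such that, near the origin,

$$b(x)=e_n-A(x)\bar u(x_n)+\Big(\frac K2x_1^2-\bar p\,'(x_n)\cdot x\Big)e_n .\tag{5.6}$$

Here $K=0$ in case (I), while in case (II) the constant $K$ will be fixed below. Since $\bar p_n'=0$, we have $f(\bar y,\bar u)=e_n$. Since $(\bar\pi,-1)\cdot\bar u'=0$, we also have

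$$f_x(\bar y,\bar u)^T\bar p=-(\bar p\cdot A\bar u')e_n-\bar p\,'=-\bar p\,'.$$

Thus $(\bar y,\bar u,\bar p)$ is an extremal.

Writing $q=\kappa(\pi,-1)$ in (3.1), we obtain the system

$$y'=A(y)u(\pi)+b(y),\qquad\pi'=P(\pi)\big[B(y,(\pi,-1))u(\pi)+L(y)(\pi,-1)\big],\tag{5.7}$$

where $P(\pi)\xi=\hat\xi+\xi_n\pi$. Conversely, every solution of (5.7) near the origin gives an extremal. To see this it suffices to solve $\kappa'=-\kappa\xi_n$, $\kappa(0)=1$, where $\xi$ is the vector in square brackets.

**The second extremal.** We work on $[-T,T]$, with $T=s_{k_0}$ and $k_0$ large. In what follows, constants do not depend on $k_0$, and $o(1)$ denotes quantities tending to $0$ as $k_0\to\infty$. Both conventions are uniform with respect to times, indices and trajectories.

**Lemma 5.2.** *For a suitable $K$ and all large $k_0$, system (5.7) has a solution $(y,\pi)$ on $[-T,T]$ which coincides with $(\bar y,\bar\pi)$ on $[-T,0]$, has $y(T)\ne\bar y(T)$, and satisfies*

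$$|\pi-\bar\pi|\le a_{k+2}/4,\qquad(\pi-\bar\pi)\cdot d_k\ge\tfrac45\varepsilon_k\qquad\text{on }I_k,\quad k\ge k_0 .\tag{5.8}$$

*Proof.* Write $\delta=(\delta y,\delta\pi)=(y-\bar y,\pi-\bar\pi)$. Given $j>k_0$, we use Peano's theorem to solve (5.7) from time $s_{j+1}$, with $\delta y=0$ and $\delta\pi=\varepsilon_jd_j$ initially.

As long as the first inequality in (5.8) holds, (5.5) gives on $I_k$

$$v(\pi)-\bar v=\delta\pi+m\,d_k,\qquad|m|\le w_k,\qquad|u_n(\pi)-\bar u_n|\le Ca_k(|\delta\pi|+|m|),\tag{5.9}$$

where $m=\varsigma_k\big(S_k(\pi_{i(k)})-S_k(\bar\pi_{i(k)})\big)$. Observe that $m\ge0$ if $\delta\pi\cdot d_k\ge0$, and that $m=w_k$ on $W_k$ if the second inequality in (5.8) holds. From (5.7) and (5.9),

$$\delta'=m\,\big(d_k,P(0)B_0d_k\big)+o(1)\,m+O(|\delta|).\tag{5.10}$$

By Gronwall's inequality and (5.2), $|\delta|\le Ck^4\varepsilon_k$ on $I_k$. For large $k_0$ this is less than $a_{k+2}/4$. So the solution extends up to $T$ and satisfies the first inequality in (5.8) for $k_0\le k\le j$. We prove the second one by descending induction on $k$.

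*Case (I).* We show at the same time that

$$|\delta|\le Q\varepsilon_k,\qquad\delta\pi\cdot d_k\ge\tfrac9{10}\varepsilon_k\qquad\text{at time }s_{k+1}.\tag{5.11}$$

This is true for $k=j$. Assume it for some $k$. By (5.2), $w_k|I_k|=(1+o(1))\varepsilon_{k-1}$. Hence (5.10) gives first $|\delta|\le C\varepsilon_k$ on $I_k$, and then

$$\delta(s)=\delta(s_{k+1})+\big(d_k,P(0)B_0d_k\big)\int_{s_{k+1}}^sm+o(1)\varepsilon_k,\qquad s\in I_k .$$

By the first identity in (5.1), $\delta\pi\cdot d_k\ge\frac45\varepsilon_k$ on $I_k$. Thus $m=w_k$ on $W_k$, and $\int_{I_k}m=(1+o(1))\varepsilon_{k-1}$.

At time $s_k$ we therefore have $|\delta|\le Q\varepsilon_k+(Q/2+o(1))\varepsilon_{k-1}$. Using the second identity in (5.1), we also find that $\delta\pi\cdot d_{k-1}$ and $\delta y\cdot d_k$ are at least $(1-o(1))\varepsilon_{k-1}-Q\varepsilon_k$. Since $Q\varepsilon_k\le\varepsilon_{k-1}/600$, this proves (5.11) for $k-1$. The last step also gives $|\delta y(T)|\ge\frac9{10}\varepsilon_{k_0-1}$.

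*Case (II).* We need a more precise equation for $\delta\pi_1$. The term containing $K$ in (5.6) contributes to the second equation of (5.7) a term $Ky_1N(y,\pi)$, with $N$ smooth and $N(0,0)=e_1$. Also, $y_1=\delta y_1$. By the antisymmetry of $B$, the first component of $P(\pi)Be_1$ is $O(|\pi|)$. Together with (5.9), these facts give

$$\big|\delta\pi_1'-K(1+o(1))\delta y_1\big|\le C_2(|\delta|+a_lw_l)\qquad\text{on }I_l,\tag{5.12}$$

where $C_2$ does not depend on $K$. We fix $K=C_2Q+2$.

Assume (5.8) on $I_l$ for $k<l\le j$, and let $s\in I_k$ be such that $\delta\pi_1\ge0$ on $[s_{k+1},s]$. Then $m\ge0$ up to time $s$. Let $\mu$ be the primitive of $m$ which vanishes at $s_{j+1}$. For large $k_0$, equation (5.10) gives, up to time $s$,

$$|\delta|\le Q(\varepsilon_j+\mu),\qquad\delta y_1=\mu+o(1)(\varepsilon_j+\mu).$$

Hence (5.12) yields $\delta\pi_1'\ge\mu-C\varepsilon_j-C_2a_lw_l$ on $I_l$. Since $\sum_{l\ge k}a_lw_l=o(1)\varepsilon_k$, we obtain

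$$\delta\pi_1(s)\ge(1-o(1))\varepsilon_j+\int_{s_{j+1}}^s\mu-o(1)\varepsilon_k .$$

If $k<j$, then $m=w_{k+1}$ on $W_{k+1}$, so the integral is at least $w_{k+1}\tau_{k+1}^2/2=\varepsilon_k$. Thus $\delta\pi_1(s)\ge\frac45\varepsilon_k$, both for $k=j$ and for $k<j$. By continuity this holds on the whole of $I_k$, and the induction is complete. Finally, $\delta y_1(T)\ge w_{k_0}\tau_{k_0}/2-\varepsilon_j$.

In both cases we now let $j\to\infty$. By the Ascoli–Arzelà theorem, a subsequence converges locally uniformly on $]0,T]$ to a solution which satisfies (5.8) and has $\delta y(T)\ne0$. The bound $|\delta|\le Ck^4\varepsilon_k$ on $I_k$ allows us to extend it by $\delta=0$ for $s\le0$. □

**Optimality.** It remains to show that both extremals end at points where the reachable set has an exterior tangent ball.

**Lemma 5.3.** *Let $k_0$ be large and $C_1=3C_0+1$. Let $(y,u,p)$ be the extremal associated either with $(\bar y,\bar\pi)$ or with the solution of Lemma 5.2. If $\tilde y$ is any trajectory with $\tilde y(-T)=y(-T)$, then $z=\tilde y-y$ satisfies*

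$$p(T)\cdot z(T)\ge-4C_1|z(T)|^2 .$$

*Proof.* All these trajectories stay within distance $O(T)$ of the origin. Moreover $\pi=o(1)$, $\kappa=1+o(1)$ and $p=e_n+o(1)$. Write $u=(v,u_n)$, and let $\tilde u=(\tilde v,\tilde u_n)$ be the control of $\tilde y$. Set $\tilde\pi=D\Psi(\tilde v)$ and

$$E=\tilde u_n-u_n-\pi\cdot(\tilde v-v).$$

We may assume that $Z=\max|z|$ is positive, and we put $Y=Z^{-1}\int_{-T}^TE$.

*Step 1: a lower bound for $E$.* Since $\tilde u_n\ge\Psi(\tilde v)$,

$$E\ge\Psi(\tilde v)-\Psi(v)-\pi\cdot(\tilde v-v)=\sum_{i=1}^{n-1}\int_{\pi_i}^{\tilde\pi_i}(r-\pi_i)\,d\varphi_i(r).\tag{5.13}$$

For $s\in W_k$ let $\varphi^\flat_{i(k)}=\varphi_{i(k)}-S_k$. For all other times and components let $\varphi_i^\flat=\varphi_i$. Let $\Lambda=k^4$ on $I_k\setminus W_k$ and $\Lambda=1$ elsewhere, so that $\int_{-T}^T\Lambda=o(1)$. We have

$$|\varphi_i^\flat(r)-\varphi_i^\flat(\pi_i(s))|\le C\Lambda(s)|r-\pi_i(s)|\qquad\text{for all }r\in\mathbb R.$$

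Indeed, let $s\in I_k$. By (5.5), a function $S_j$ with $j\ne k$ contributes only if $a_j\le4|r-\pi_i|$. By (5.2), these contributions add up to $O(|r-\pi_i|)$. The function $S_k$ has slope $O(k^4)$. For $s\le0$ we have $\pi=0$, and the argument used for $j\ne k$ applies to every $j$.

Set $\rho_i=\varphi_i^\flat(\tilde\pi_i)-\varphi_i^\flat(\pi_i)$. By the last estimate, the part of the $i$-th integral in (5.13) due to $d\varphi_i^\flat$ is at least $\rho_i^2/(2C\Lambda)$. During $W_k$, the component $\pi_{i(k)}$ stays on one side of $\Sigma_k$, at a distance of at least $\varepsilon_k/5$. Therefore, on $W_k$,

$$\tilde v-v=\rho\pm\beta d_k,\qquad0\le\beta\le w_k,\qquad E\ge\frac{\varepsilon_k\beta}5+\frac{|\rho|^2}{C\Lambda}.$$

The sign is $+$ for the first extremal and $-$ for the second. Outside the intervals $W_k$ the same relations hold with $\beta=0$. Setting $\beta_k=\int_{W_k}\beta$ and using the Cauchy–Schwarz inequality, we get

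$$\sum_k\varepsilon_k\beta_k\le5YZ,\qquad\int_{-T}^T|\rho|\le o(1)(Y+Z).\tag{5.14}$$

*Step 2: the main part of $z$ is monotone.* In case (II), let $\mathcal F$ be the set of all $k\ge k_0$. In case (I), let $\mathcal F=\{l,l+1\}$, where $l$ is the least $k\ge k_0$ with $\varepsilon_k<\Gamma Z$. In this case (5.14) and the bound $\beta_k\le w_k\tau_k=\varepsilon_{k-1}$ give

$$\sum_{k_0\le k<l}\beta_k\le\frac{5Y}\Gamma,\qquad\sum_{k\ge l+2}\beta_k\le2\varepsilon_{l+1}\le\frac{2Z}\Gamma .$$

Define $\zeta$ by $\zeta(-T)=0$, with $\zeta'=\pm\beta d_k$ on $W_k$ for $k\in\mathcal F$, and $\zeta'=0$ elsewhere. The directions involved are orthogonal in case (I) and equal in case (II). In both cases $|\zeta|$ is nondecreasing, and

$$\int|\zeta'|\le2|\zeta(T)|,\qquad\int|\tilde v-v-\zeta'|\le\frac6\Gamma(Y+Z).$$

Now $z'=(I+o(1))(\tilde u-u)+O(|z|)$ and $\tilde u_n-u_n=\pi\cdot(\tilde v-v)+E$, while $\int E=YZ=o(1)Y$. It follows that

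$$\max|z-\zeta|\le\frac6\Gamma(Y+Z)+o(1)\big(Y+Z+|\zeta(T)|\big).$$

Since $|\zeta(T)|\le Z+\max|z-\zeta|$, we conclude that, for large $k_0$,

$$\max|z-\zeta|\le\frac7\Gamma(Y+Z),\qquad\int|\tilde v-v|\le3Z+\frac{20}\Gamma Y.\tag{5.15}$$

*Step 3: conclusion.* We have $p\cdot A(y)(\tilde u-u)=\kappa E$ and $|\tilde u-u|\le2|\tilde v-v|+E$. By (2.1),

$$(p\cdot z)'=p\cdot A(\tilde y)(\tilde u-u)+O(|z|^2)\ge\tfrac12E-C_0Z|\tilde v-v|-CZ^2 .$$

Integrating and using (5.15), we find, for small $T$,

$$p(T)\cdot z(T)\ge\tfrac14YZ-C_1Z^2 .$$

If $Y\ge4C_1Z$, the right-hand side is nonnegative. Otherwise $Y+Z\le17C_0Z$, and (5.15) gives $\max|z-\zeta|\le Z/4$. Since $|\zeta|$ is nondecreasing, $|\zeta(T)|\ge3Z/4$, and hence $|z(T)|\ge Z/2$. The assertion follows. □

**Theorem 5.4.** *Let $A$ be of class $C^\infty$, and assume (I) or (II). Then there exist an $\omega$-convex body $U$ with $C^{1,1}$ boundary, a drift $b\in C_c^\infty$, a final cost $g\in C^\infty$ without critical points, a time $T>0$ and an optimal trajectory $y:[-T,T]\to\mathbb R^n$ such that $V$ is not differentiable at $(s,y(s))$ for any $s\in[-T,0]$.*

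*Proof.* We take $U$ and $b$ as above, and $k_0$ large. The two extremals have the same control on $[-T,0]$ and different endpoints.

For either of them, let $\alpha=p(T)\cdot z(T)$, in the notation of Lemma 5.3. Since $p(T)=e_n+o(1)$, we have $|z(T)|^2\le4(\alpha^2+|\hat z(T)|^2)$. Hence $\alpha\ge-16C_1(\alpha^2+|\hat z(T)|^2)$. As $\alpha=o(1)$, this implies $\alpha\ge-32C_1|\hat z(T)|^2$. So the function

$$\xi\mapsto\frac{p(T)\cdot(\xi-y(T))+32C_1|\hat\xi-\hat y(T)|^2}{p_n(T)}$$

has the properties required of $g_i$ in Lemma 4.1, and that lemma provides the final cost. □

Combining Theorem 5.4 with Corollary 3.4, we obtain the result described in the introduction.

**Theorem 5.5.** *Let $n\ge2$, let $A$ be of class $C^\infty$ and satisfy (H1), and let $\omega$ be a modulus. The following properties are equivalent.*

(i) *System (1.1) is regular for every drift $b$ satisfying (H1) and every $\omega$-convex body $U$ with $C^1$ boundary.*

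(ii) *Either (O) holds, or (KO) holds and $A$ is pairwise involutive.*

**Example 5.6.** Let $\omega(r)=r\log^2(1/r)$ for small $r$. Every planar system (1.1) whose control set is $\omega$-convex with $C^1$ boundary is regular. So is every system $y'=u+b(y)$ in $\mathbb R^3$ with such a control set. On the other hand, for some such control set and some smooth drift, the system

$$y_1'=u_1+b_1(y),\qquad y_2'=u_2+b_2(y),\qquad y_3'=u_3+y_1u_2+b_3(y)$$

is not regular.

## References

[1] A.A. Agrachev and Yu.L. Sachkov, *Control theory from the geometric viewpoint.* Springer, Berlin (2004).

[2] P. Cannarsa and H. Frankowska, Some characterizations of optimal trajectories in control theory. *SIAM J. Control Optim.* **29** (1991) 1322-1347.

[3] P. Cannarsa, H. Frankowska and T. Scarinci, Sensitivity relations for the Mayer problem with differential inclusions. *ESAIM: COCV* **21** (2015) 789-814.

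[4] P. Cannarsa, H. Frankowska and T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control. *SIAM J. Control Optim.* **53** (2015) 3642-3672.

[5] P. Cannarsa and C. Sinestrari, *Semiconcave functions, Hamilton-Jacobi equations, and optimal control.* Birkhäuser, Boston (2004).

[6] P. Cannarsa and M.E. Tessitore, On the behaviour of the value function of a Mayer optimal control problem along optimal trajectories. *Internat. Ser. Numer. Math.* **126** (1998) 81-88.

[7] R. Fukuoka, J.B. Prudencio and H.M. Rodrigues, Smooth extremals on $C^0$-Finsler manifolds which are not locally minimizing. Preprint, arXiv:2611.35221 (2026).

[8] P. Hartman, *Ordinary differential equations.* Wiley, New York (1964).

[9] P. Hartman and A. Wintner, On the problems of geodesics in the small. *Amer. J. Math.* **73** (1951) 132-148.

[10] T. Mietton and L. Rizzi, Branching geodesics in sub-Riemannian geometry. *Geom. Funct. Anal.* **30** (2020) 1139-1151.

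[11] E. Miot, A uniqueness criterion for unbounded solutions to the Vlasov–Poisson system. *Comm. Math. Phys.* **346** (2016) 469-482.

[12] L. Rizzi, M. Sigalotti and N. Tedesco, Branching of regular abnormal geodesics in sub-Riemannian manifolds of rank two. Preprint, arXiv:2607.29315 (2026).

[13] H.M. Rodrigues and R. Fukuoka, Geodesic fields for Pontryagin type $C^0$-Finsler manifolds. arXiv:2004.05427 (2020).

[14] T. Rossi, A.J.A. Schiavoni Piazza and A. Socionovo, Interior singularity and branching of geodesics in real-analytic sub-Riemannian manifolds. Preprint, arXiv:2603.23068 (2026).

[15] C. Sinestrari, Regularity along optimal trajectories of the value function of a Mayer problem. *ESAIM: COCV* **10** (2004) 666-676.

[16] J.L. Vázquez, A strong maximum principle for some quasilinear elliptic equations. *Appl. Math. Optim.* **12** (1984) 191-202.
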